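\documentclass{IEEEtran}

\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}

\newcommand{\A}{\mathcal{A}}
\newcommand{\Po}{\mathcal{P}}
\newcommand{\vote}{\operatorname{vote}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\lay}{\operatorname{layer}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{NC Algorithms for Popular Matchings with Ties and Polynomially Bounded Voting Weights, and Related Hardness Results}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Applicants rank posts, and a matching is popular if it loses no weighted vote of the applicants against another matching. Hu and Garg showed that a popular matching can be found in NC when the lists are strict and all votes have equal weight. We allow ties, capacities and voting weights. If the weights fall into $d$ intervals of the form $(2^{j-1},2^j]$, we reduce the problem to $2d+1$ parallel rounds of bipartite matching, however many distinct weights there are. Since bipartite matching was recently shown to be in NC, this gives a deterministic NC algorithm for polynomially, and even quasi-polynomially, bounded weights. The algorithm can also maximize the size, minimize a polynomially bounded cost, and respect a matroid represented over the rationals. For strict lists, unit capacities and constant $d$, which includes the setting of Hu and Garg, the problem is complete for logarithmic space. We also show that deciding existence is CC-hard for exponentially large weights, P-complete for partially ordered preferences, and P-complete for strict lists if only perfect matchings compete.
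\end{abstract}

\section{Introduction}
Popularity applies majority voting to matchings under preferences. It goes back to G\"ardenfors \cite{gardenfors}. In the one-sided model, applicants rank posts and only the applicants vote. Abraham et al.\ \cite{aikm} solved this model in polynomial time, with or without ties. Mestre \cite{mestre} gave each applicant a voting weight and again obtained a polynomial-time algorithm, which Sng and Manlove \cite{sng} extended to posts with capacities. Kavitha et al.\ handled partially ordered preferences and popularity among perfect matchings \cite{assignment}. Matroid constraints were treated in \cite{kmsy} for unit weights, and very recently by Iwamasa et al.\ \cite{iwamasa} for weighted applicants with strict lists.

Much less is known about parallel algorithms. Hu and Garg \cite{hugarg} proved that a popular matching, and a largest one, can be found in NC for strict lists and unit weights. For lists with ties they reduced maximum bipartite matching to popular matching, conjectured the converse reduction, and asked for an RNC algorithm. In 2026, Chatterjee, Ghosh, Gurjar, Raj and Thierauf \cite{cggrt} placed bipartite matching and linear matroid intersection in NC. Their result can be combined with the characterization in \cite{aikm} to handle ties when all weights are equal.

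Voting weights raise a separate obstacle. The characterizations in \cite{mestre,iwamasa} go through the distinct weights in decreasing order, and each stage depends on the earlier ones. For the weights $1,2,\ldots,n$ there are $n$ stages, even if matching computations are free. We are not aware of an earlier NC or RNC algorithm for such instances, even with strict lists. We show that $O(\log n)$ stages suffice.

\subsection{Our Contributions}
Let $N$ be the input length. Let $d$, the number of \emph{scales}, be the number of distinct values of $\lceil\log_2 w_a\rceil$ over the applicants' positive integer weights $w_a$.
\begin{enumerate}
\item For lists with ties and posts with capacities, we find a popular matching, or decide that none exists, in deterministic time $d\cdot\log^{O(1)}N$ with polynomially many processors. This is an NC algorithm when the weights are at most $2^{\log^{O(1)}N}$. The matching can be chosen of maximum size, or of minimum cost for polynomially bounded integer costs. The capacities can be replaced by any matroid represented over $\mathbb{Q}$ (Theorem~\ref{thm:main}). Without costs or a general matroid, the algorithm is a direct reduction to maximum bipartite matching, and so proves the conjecture of \cite{hugarg} in a weighted form (Theorem~\ref{thm:reduction}).
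\item For strict lists, unit capacities and constant $d$, we find a largest or a cheapest popular matching in logarithmic space. Deciding existence is L-hard already for unit weights (Theorem~\ref{thm:log}). This determines the complexity of the problem solved in \cite{hugarg}.
\item We show that three further extensions are unlikely to be in NC. Deciding existence is CC-hard with $N^{\varepsilon}$ scales (Theorem~\ref{thm:cc}). With unit weights and at most three posts per applicant, it is P-complete for partial orders (Theorem~\ref{thm:poset}), and also for strict lists when only perfect matchings compete (Theorem~\ref{thm:assignment}).
\end{enumerate}

The main step is a recurrence for a price vector that certifies all popular matchings at once. It expresses the set of posts of price at least $t$ through the corresponding sets for thresholds at least $2t$. All prices within a factor of two can therefore be computed together.

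Dual certificates of popularity come from \cite{kmn,assignment,kmsy}, and the algorithm of \cite{assignment} already searches for an extremal one. Our prices play a role similar to the values of Mestre's promotion paths \cite{mestre}. What we add is the recurrence and the bound on its depth. The matching and matroid intersection routines of \cite{cggrt} are used as a black box, and only for membership in NC and the time bound of Theorem~\ref{thm:main}.

\subsection{Organization of the paper}
Section~\ref{sec:pre} fixes the model and states the tools. Section~\ref{sec:nc} contains the main algorithm. Section~\ref{sec:log} treats strict lists, and Section~\ref{sec:hard} proves the hardness results. Section~\ref{sec:open} lists open problems.

\section{Preliminaries}\label{sec:pre}
\subsection{Weighted Popular Matching Problem}
A \emph{graph instance} is a bipartite graph $G=(\A\cup\Po,E)$ on applicants and posts. Each applicant $a$ has a positive integer weight $w_a$, written in binary, and a strict partial order $\succ_a$ on the set $E_a$ of its edges, or equivalently on its neighbors. We write $e\sim_a e'$ if neither edge is preferred to the other. If $\sim_a$ is transitive, then $\succ_a$ is a \emph{list with ties}. If distinct edges are always comparable, it is a \emph{strict list}. Preferences are lists with ties unless we say otherwise. Isolated posts are discarded.

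Following \cite{aikm}, we give each applicant $a$ a private last resort post, whose edge $l(a)$ is worse than all other edges in $E_a$. A \emph{matching} $M$ then contains exactly one edge $M(a)$ of each $E_a$, and at most one edge at each post. Its \emph{size} is the number of its edges that are not last resorts. Let $n=|\A|$ and $m=|E|$, with last resorts included.

Define $\vote_a(e,e')$ to be $1$ if $e\succ_a e'$, to be $-1$ if $e'\succ_a e$, and to be $0$ otherwise. Put
\[
\Delta(M',M)=\sum_{a\in\A}w_a\vote_a(M'(a),M(a)).
\]

\begin{definition}
A matching $M$ is popular if $\Delta(M',M)\le 0$ for every matching $M'$.
\end{definition}

A post of capacity $k$ can be replaced by $\min(k,n)$ tied copies. The matchings of the new instance project onto those of the old one, and the projection preserves votes, sizes and edge costs. Hence we assume unit capacities in graph instances.

\subsection{Matroid Constraints}
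In a \emph{matroid instance}, $E$ is any finite set partitioned into the sets $E_a$, and it carries a matroid with rank function $r$. We delete the loops of the matroid. We add each $l(a)$ as a coloop, that is, an element that can be added to any independent set. A matching is now an independent set with exactly one element of each $E_a$, and popularity is defined as before. We still call the elements edges.

A graph instance is the case where $r(X)$ counts the posts touched by $X$. Branchings of a digraph are the case where $E_a$ consists of the arcs entering $a$ and the matroid is graphic.

An independent set $M$ \emph{fills} $X\subseteq E$ if $|M\cap X|=r(X)$, that is, if $M\cap X$ spans $X$. If $M$ fills $X$ and $Y$, then it fills $X\cup Y$. For a function $\pi$ on $E$ we write $\pi(X)=\sum_{e\in X}\pi(e)$.

\subsection{Tools}
For a family $\mathcal{D}=(D_1,\ldots,D_k)$ of subsets of $E$, let $\nu(\mathcal{D})$ be the largest number of these sets that have distinct representatives forming an independent set.

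\begin{theorem}[Edmonds, Rado; see \cite{schrijver}]\label{thm:classical}
\leavevmode
\begin{enumerate}[(i)]
\item The system $x\ge 0$, $x(E_a)\le 1$ for $a\in\A$, $x(X)\le r(X)$ for $X\subseteq E$ defines an integral polytope.
\item $\nu(\mathcal{D})=\min_{X\subseteq E}\big(r(X)+|\{i:D_i\not\subseteq X\}|\big)$.
\end{enumerate}
\end{theorem}

\begin{theorem}[\cite{cggrt}]\label{thm:cggrt}
For polynomially bounded integer weights, a maximum-weight perfect matching of a bipartite graph, and a maximum-weight common base of two matroids given by rational matrices, can be found in NC.
\end{theorem}

We use Theorem~\ref{thm:cggrt} through \emph{selection queries}. Such a query consists of a matroid whose elements have polynomially bounded integer scores and are partitioned into $k$ classes, each containing a coloop. It asks for an independent set of maximum score with exactly one element from each class.

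Selection queries are in NC for matroids represented over $\mathbb{Q}$. Compute the rank $\rho$ of the matrix \cite{mulmuley}, and add $\rho-k$ classes, each holding a copy of every column with score zero. The query becomes a common base problem for this matroid and the partition matroid of the classes. For a graph instance, the same step adds dummy applicants adjacent to all posts and gives a perfect matching problem.

One selection query computes $\nu(\mathcal{D})$. Class $i$ consists of parallel copies of the elements of $D_i$, each of score one, and a new coloop of score zero.

\section{Finding Weighted Popular Matching in NC}\label{sec:nc}
We work with matroid instances throughout the characterization.

\subsection{Characterizing Popular Matchings by Prices}
A \emph{price vector} is a function $\pi:E\to\mathbb{R}_{\ge0}$. For $t>0$, let
\[
S_t(\pi)=\{e\in E:\pi(e)\ge t\}.
\]

\begin{definition}\label{def:cert}
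An edge $e\in E_a$ is admissible for $\pi$ if
\begin{enumerate}[(i)]
\item $\pi(e)\le w_a$,
\item $\pi(e')\ge\pi(e)$ whenever $e'\sim_a e$, and
\item $\pi(e')\ge\pi(e)+w_a$ whenever $e'\succ_a e$.
\end{enumerate}
The vector $\pi$ certifies a matching $M$ if all edges of $M$ are admissible and $M$ fills $S_t(\pi)$ for every $t>0$.
\end{definition}

Every independent set $J$ satisfies
\[
\pi(J)=\int_0^\infty|J\cap S_t(\pi)|\,dt\le\int_0^\infty r(S_t(\pi))\,dt .
\]
Equality holds exactly when $J$ fills every $S_t(\pi)$. Such a $J$ exists, since these sets form a chain. So the filling condition in Definition~\ref{def:cert} is equivalent to
\begin{equation}\label{eq:max}
\pi(M)\ge\pi(J)\quad\text{for all independent }J.
\end{equation}

The next lemma is the usual duality argument for popularity \cite{kmn,assignment,kmsy}, written with weights.

\begin{lemma}\label{lem:dual}
A matching is popular if and only if some price vector certifies it. This holds for arbitrary partial orders.
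\end{lemma}
\begin{proof}
Suppose that $\pi$ certifies $M$. Then for all $a$ and $e\in E_a$,
\begin{equation}\label{eq:vote}
\pi(e)-\pi(M(a))\ge w_a\vote_a(e,M(a)).
\end{equation}
Indeed, conditions (i), (ii) and (iii) cover the votes $-1$, $0$ and $1$. Summing and using \eqref{eq:max}, we get $\Delta(M',M)\le\pi(M')-\pi(M)\le0$ for every matching $M'$.

Conversely, let $M$ be popular. For $e\in E_a$ put $b(e)=w_a(1+\vote_a(e,M(a)))\ge0$. Every matching $M'$ has $b(M')-b(M)=\Delta(M',M)\le0$. Every integral point of the polytope in Theorem~\ref{thm:classical}(i) extends to a matching by adding last resorts. Hence $M$ maximizes $b$ over that polytope.

Take an optimal dual solution $y_a,z_X\ge0$, and let $\pi(e)=\sum_{X\ni e}z_X$. Then $y_a+\pi(e)\ge b(e)$ for $e\in E_a$. By complementary slackness, equality holds for $e\in M$, which gives \eqref{eq:vote}. Also, $M$ fills each $X$ with $z_X>0$. So $\pi(J)\le\sum_Xz_Xr(X)=\pi(M)$ for every independent $J$, which is \eqref{eq:max}.

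It remains to ensure (i). If $M(a)\ne l(a)$, then $M\cup\{l(a)\}$ is independent, so $\pi(l(a))=0$ by \eqref{eq:max}. Now \eqref{eq:vote} with $e=l(a)$ gives $\pi(M(a))\le w_a$. If $M(a)=l(a)$, reset $\pi(l(a))$ to zero. This preserves \eqref{eq:vote}, and it preserves \eqref{eq:max} because $l(a)$ is a coloop.
\end{proof}

We now describe a certificate without reference to the matching. Fix a price vector $\pi$ and a threshold $t>0$. Let $\A_t=\{a:w_a\ge t\}$. For $a\in\A_t$, the \emph{demand} $D_a(\pi,t)$ is the set of edges that $a$ likes best in
\[
E_a\setminus S_{t+w_a}(\pi).
\]
For $X\subseteq E$, define
\begin{equation}\label{eq:h}
h(X)=r(X)+|\{a\in\A_t:D_a(\pi,t)\not\subseteq X\}|.
\end{equation}
The rank function is submodular, and so is the indicator of $D\not\subseteq X$ for each fixed $D$. Thus $h$ is submodular, and the union of its minimizers is a minimizer.

\begin{definition}
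The critical set $K(\pi,t)$ is the largest minimizer of $h$.
\end{definition}

This is the familiar critical set of the Dulmage--Mendelsohn decomposition, taken for the demands. If $t$ exceeds all weights, then $h=r$ and $K(\pi,t)=\emptyset$.

\begin{lemma}\label{lem:fixed}
Every popular matching $M$ has a certificate $\pi$ such that
\begin{equation}\label{eq:rec}
S_t(\pi)=K(\pi,t)\quad\text{for all }t>0.
\end{equation}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:dual} and \eqref{eq:max}, the certificates of $M$ form a nonempty polyhedron. It is bounded: if $t$ exceeds all weights, then $M\cap S_t(\pi)$ is empty, so $S_t(\pi)$ has rank zero and is empty. Choose a certificate $\pi$ that maximizes $\pi(E)$.

Fix $t>0$, and abbreviate $S=S_t(\pi)$, $D_a=D_a(\pi,t)$ and $K=K(\pi,t)$. Let
\[
B=\{a\in\A_t:M(a)\in D_a\}
\]
and $M_B=\{M(a):a\in B\}$. Comparing the two terms of \eqref{eq:h} separately, we have for every $X$
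\begin{equation}\label{eq:lower}
h(X)\ge|M_B\cap X|+|\{a\in B:M(a)\notin X\}|=|B|.
\end{equation}

\emph{Step 1: $S\subseteq K$.} Let $a\in\A_t\setminus B$. We have $\pi(M(a))\le w_a<t+w_a$, and yet $M(a)\notin D_a$. Since $\succ_a$ is a list with ties, every edge of $D_a$ is better than $M(a)$. By (iii), these edges have price at least $w_a\ge t$. Thus $D_a\subseteq S$.

Next let $a$ be any applicant with $M(a)\in S$. By (i), $a\in\A_t$. By (iii), all edges better than $M(a)$ have price at least $t+w_a$, so $a\in B$. The edges of $D_a$ are then tied with $M(a)$, and (ii) gives $D_a\subseteq S$.

It follows that $r(S)=|M\cap S|=|M_B\cap S|$. It also follows that $D_a\not\subseteq S$ only if $a\in B$ and $M(a)\notin S$. So $S$ attains equality in \eqref{eq:lower}. Hence $\min h=|B|$ and $S\subseteq K$.

\emph{Step 2: $K\subseteq S$.} The set $K$ also attains equality in \eqref{eq:lower}, in both terms. Equality in the first term says $r(K)=|M_B\cap K|$. As $M$ is independent, $M$ fills $K$ and $M\cap K=M_B\cap K$. Together with equality in the second term, this gives
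\begin{equation}\label{eq:inK}
M(a)\in K\ \Longrightarrow\ a\in B\text{ and }D_a\subseteq K.
\end{equation}

Let $\pi'(e)=\max(\pi(e),t)$ for $e\in K$, and $\pi'(e)=\pi(e)$ otherwise. We claim that $\pi'$ certifies $M$. Each set $S_u(\pi')$ equals $S_u(\pi)$ or $S_u(\pi)\cup K$, so $M$ fills it. An edge of $M$ whose price did not change stays admissible, because no price decreased.

If the price of $M(a)$ did change, then $M(a)\in K$ and $\pi'(M(a))=t$. By \eqref{eq:inK}, $a\in B$. So $t\le w_a$, which is (i). Since $M(a)\in D_a$, every better edge has price at least $t+w_a$, which is (iii). An edge tied with $M(a)$ lies in $S_{t+w_a}(\pi)$ or in $D_a\subseteq K$. In both cases its new price is at least $t$, which is (ii).

This proves the claim. By the choice of $\pi$ we have $\pi'=\pi$, and therefore $K\subseteq S$.
\end{proof}

\subsection{Algorithmic Results}
The right side of \eqref{eq:rec} depends on $\pi$ only through the sets $S_{t+w_a}(\pi)$ with $w_a\ge t$. All of these thresholds are at least $2t$. We therefore solve \eqref{eq:rec} by iteration, updating all thresholds at the same time.

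Let $T(\pi)$ be the set of positive numbers among $w_a$ and $\pi(e)-w_a$, where $a\in\A$ and $e\in E_a$. Define a new price vector $\Phi(\pi)$ by
\[
\Phi(\pi)(e)=\max\big(\{0\}\cup\{t\in T(\pi):e\in K(\pi,t)\}\big).
\]
Algorithm~\ref{alg:main} applies $\Phi$ to the zero vector $2d$ times. It then looks for a cheapest matching certified by the result.

For the last step, let $c:E\to\{0,\ldots,C\}$ be the costs. Nonnegativity is no restriction, since all matchings have $n$ edges. To maximize the size, give cost one to the last resorts and zero to the other edges. Let $t_1,\ldots,t_s$ be the distinct positive values of the final vector $\pi$. Put $R=\sum_jr(S_{t_j}(\pi))$ and
\[
\sigma(e)=|\{j:\pi(e)\ge t_j\}|-
\begin{cases}0&\text{if $e$ is admissible,}\\1&\text{otherwise.}\end{cases}
\]

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{An instance with $d$ scales and costs $c$.}
\KwOut{A cheapest popular matching, if a popular matching exists.}
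$\pi:=0$\;
\For{$i:=1$ \KwTo $2d$}{
 \ForEach{$t\in T(\pi)$ and $e\in E$ in parallel}{
  $\mathcal{D}:=(D_a(\pi,t):a\in\A_t)$\;
  put $e$ in $K(\pi,t)$ if $\nu(\mathcal{D},\{e\})=\nu(\mathcal{D})$\;
 }
 $\pi:=\Phi(\pi)$\;
}
compute $\sigma$ and $R$ from $\pi$\;
$M:=$ a matching maximizing $(nC+1)\sigma(M)-c(M)$\;
\eIf{$\sigma(M)=R$}{\Return $M$\;}{report that no matching is popular\;}
\caption{Weighted Popular Matching}
\label{alg:main}
\end{algorithm}

\subsubsection{Correctness}
We first check the test for membership in $K(\pi,t)$. By Theorem~\ref{thm:classical}(ii), $\nu(\mathcal{D})=\min h$. Appending the set $\{e\}$ to $\mathcal{D}$ adds one to $h(X)$ exactly when $e\notin X$. So $\nu$ is unchanged if and only if some minimizer of $h$ contains $e$, that is, if and only if $e\in K(\pi,t)$.

Next, the thresholds in $T(\pi)$ are the only ones that matter. If $t>\max T(\pi)$, then $K(\pi,t)=\emptyset$. Otherwise let $t'$ be the least element of $T(\pi)$ with $t'\ge t$. Each condition $t\le w_a$ or $t\le\pi(e)-w_a$ has the same truth value at $t$ and at $t'$, so $K(\pi,t)=K(\pi,t')$. Hence for every $u>0$,
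\begin{equation}\label{eq:union}
S_u(\Phi(\pi))=\bigcup_{t\ge u}K(\pi,t).
\end{equation}

\begin{lemma}\label{lem:converge}
If $\pi^*$ satisfies \eqref{eq:rec}, then $\pi^*=\Phi^{2d}(0)$.
\end{lemma}
\begin{proof}
Call $\pi$ \emph{correct above} $\theta$ if $S_u(\pi)=S_u(\pi^*)$ for all $u>\theta$. Suppose that $\pi$ is correct above $\theta$, and that $\theta'\ge0$ satisfies
\begin{equation}\label{eq:step}
t+w_a>\theta\quad\text{whenever }\theta'<t\le w_a.
\end{equation}
For $t>\theta'$, the demands under $\pi$ and $\pi^*$ then coincide. So $K(\pi,t)=K(\pi^*,t)=S_t(\pi^*)$. By \eqref{eq:union}, $\Phi(\pi)$ is correct above $\theta'$.

Let $\theta_1>\cdots>\theta_d$ be the distinct values of $2^{\lceil\log_2w_a\rceil}$, and let $\theta_{d+1}=0$. The zero vector is correct above $\theta_1$, because $K(\pi^*,t)=\emptyset$ for $t>\theta_1$. Condition \eqref{eq:step} holds for $(\theta,\theta')=(\theta_i,\theta_i/2)$, since $t+w_a\ge2t$. It also holds for $(\theta,\theta')=(\theta_i/2,\theta_{i+1})$, since every weight greater than $\theta_{i+1}$ is greater than $\theta_i/2$. By induction, $\Phi^{2i}(0)$ is correct above $\theta_{i+1}$. For $i=d$ this is the assertion.
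\end{proof}

\begin{theorem}\label{thm:char}
In a matroid instance with lists with ties, a matching is popular if and only if $\Phi^{2d}(0)$ certifies it.
\end{theorem}
\begin{proof}
A certified matching is popular by Lemma~\ref{lem:dual}. A popular matching has a certificate satisfying \eqref{eq:rec} by Lemma~\ref{lem:fixed}. That certificate equals $\Phi^{2d}(0)$ by Lemma~\ref{lem:converge}.
\end{proof}

Finally, $\sigma(M)$ equals $\sum_j|M\cap S_{t_j}(\pi)|$ minus the number of inadmissible edges of $M$. So $\sigma(M)\le R$, with equality exactly when $\pi$ certifies $M$. Since $0\le c(M)\le nC$, the algorithm first maximizes $\sigma$ and then minimizes $c$. By Theorem~\ref{thm:char}, its answer is correct.

\subsubsection{Complexity}
All prices computed by the algorithm are integers between zero and the largest weight. We have $|T(\pi)|\le n+m$. One iteration therefore needs at most $(n+m)(m+1)$ values of $\nu$, and these can be computed in parallel. The rest of the iteration consists of additions, comparisons and maxima.

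The last step uses rank computations and one selection query. Its scores have absolute value $O(mn(C+1))$, whatever the voting weights are. Applying Theorem~\ref{thm:cggrt} to the $2d+1$ rounds of queries proves our main result.

\begin{theorem}\label{thm:main}
Consider weighted applicants whose preferences are lists with ties, subject to post capacities or to a matroid represented over $\mathbb{Q}$. In deterministic time $d\cdot\log^{O(1)}N$ with polynomially many processors, one can find a popular matching or decide that none exists. The matching can be required to have maximum size among popular matchings, or minimum cost for polynomially bounded integer costs.

In particular, these problems are in NC when $d$ is polylogarithmic, and hence when all weights are at most $2^{\log^{O(1)}N}$.
\end{theorem}

\subsection{Reduction to Maximum-Cardinality Matching}\label{sec:graph}
For graph instances the prices can be placed on the posts. Adding an edge spanned by $X$ does not increase $h(X)$. So $K(\pi,t)$ contains all edges at a post or none, and $\Phi(\pi)$ gives the same price to all edges at a post.

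Call the graph of admissible edges for $\Phi^{2d}(0)$ the \emph{reduced graph} $G'$. By Theorem~\ref{thm:char}, the popular matchings are exactly the matchings in $G'$ that cover all applicants and all posts of positive price.

\begin{theorem}\label{thm:reduction}
For graph instances with ties and $d$ scales, a largest popular matching can be found, or its nonexistence decided, by $2d+1$ rounds of parallel calls to maximum-cardinality bipartite matching, with an NC computation before and after each round.
\end{theorem}
\begin{proof}
Here $\nu(\mathcal{D})$ is the size of a maximum matching in the graph that joins each set of $\mathcal{D}$ to the posts it touches. So $2d$ rounds compute $G'$.

Add $|\Po|-n$ dummy applicants to $G'$, where $\Po$ includes the last resort posts. For each $j$ with $0\le j\le|\Po|-n$, form a graph $G'_j$. In it, $j$ of the dummies are adjacent to the last resort posts of price zero, and the other dummies are adjacent to all posts of price zero. The perfect matchings of $G'_j$ restrict to exactly the popular matchings that leave at least $j$ last resorts unused. These are the popular matchings of size at least $j$. One more round tests all $j$.
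\end{proof}

The case $d=1$ contains the reduction conjectured in \cite{hugarg}.

\subsection{Example of Weighted Popular Matchings}
Figure~\ref{fig:example} shows an instance and the prices computed for it. The last resorts keep price zero.

\begin{figure}[h]
\centering
$\begin{array}{c|c|l}
 & w_a & \text{list}\\\hline
a_1&8&p_1\\
a_2&5&p_1\succ p_2\sim p_3\\
a_3&4&p_2\sim p_3\\
a_4&2&p_2\succ p_4\succ p_5\\
a_5&2&p_4\succ p_5
\end{array}$

\medskip
$\begin{array}{c|ccccc}
 &p_1&p_2&p_3&p_4&p_5\\\hline
\Phi(0)&8&2&2&2&0\\
\Phi^2(0)=\Phi^3(0)&8&3&3&2&0
\end{array}$
\caption{An instance with ties and weights, and its prices}
\label{fig:example}
\end{figure}

In the first iteration the applicants demand their first choices. In the second, at threshold $t=3$, applicant $a_2$ skips $p_1$ because $8\ge3+5$. Then $a_2$ and $a_3$ both demand $\{p_2,p_3\}$, and these two posts become critical.

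At the final prices, the only admissible post of $a_4$ is $p_5$. There are two popular matchings. Both contain $(a_1,p_1)$, $(a_4,p_5)$ and $(a_5,p_4)$, and they assign $p_2,p_3$ to $a_2,a_3$ in either order.

\section{Strict Preference Lists in Logarithmic Space}\label{sec:log}
In this section we consider graph instances with strict lists and unit capacities. No general matching routine is needed for them.

\subsection{Algorithmic Results}
Each demand now has at most one edge. Let $F$ be the set of posts demanded at threshold $t$. Each post of $F$ contributes at least one to $h(X)$: either $X$ touches it, or an applicant demanding it is counted. Each post outside $F$ that $X$ touches contributes one more. The set of all edges at $F$ has value $|F|$, so it equals $K(\pi,t)$.

Thus $\Phi(\pi)$ gives a post the largest $t\in T(\pi)$ at which it is demanded, or zero if there is none. This can be computed in logarithmic space.

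\begin{lemma}\label{lem:two}
With strict lists, each applicant has at most two admissible edges.
\end{lemma}
\begin{proof}
If $e\succ_a e'$ are both admissible, then $w_a\ge\pi(e)\ge\pi(e')+w_a$. So $\pi(e)=w_a$ and $\pi(e')=0$. The middle one of three admissible edges would have both prices.
\end{proof}

We can now use the pseudoforest structure known from the unweighted case \cite{aikm,mcdermid,hugarg}. If some applicant is isolated in $G'$, no popular matching exists. Otherwise form a multigraph $H$ on the posts, in which each applicant is an edge joining its two admissible posts, or a loop at its only one. A popular matching assigns each edge of $H$ to one of its ends. No vertex may receive two edges, and each vertex of positive price must receive one. The components of $H$ can be treated separately.
\begin{enumerate}[(i)]
\item A component with more edges than vertices has no valid assignment.
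\item In a tree component exactly one vertex, the root, receives no edge. Any vertex of price zero can be the root. Each edge must go to its end farther from the root.
\item In a component with equally many edges and vertices, every vertex receives an edge. Let $f$ be the first edge whose deletion leaves the component connected. Either end of $f$ can receive it. The remaining tree is then assigned as in (ii), with that end as its root.
\end{enumerate}

\subsection{Complexity}
Undirected connectivity is in logarithmic space \cite{reingold}. Connectivity tests identify the components, their numbers of edges and vertices, and the edge $f$. Each valid assignment of a component is named by its root. A tree edge goes to the end that its deletion separates from the root, which is another connectivity test.

Sums of binary numbers can be computed and compared in logarithmic space. We can therefore choose the cheapest root in each component, breaking ties by index. Altogether the algorithm is a composition of $2d+1$ logspace functions.

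\begin{theorem}\label{thm:log}
For strict lists, unit capacities and any fixed bound on $d$, one can find a popular matching of minimum cost, or decide that none exists, in logarithmic space. The costs may be arbitrary integers in binary, so a largest popular matching can also be found. Deciding existence is L-complete under $\mathrm{NC}^1$ reductions, already for unit weights and two posts per applicant besides the last resort.
\end{theorem}
\begin{proof}
Only the hardness remains to be shown. Deciding whether two vertices $x,y$ of an undirected forest are connected is L-complete under $\mathrm{NC}^1$ reductions \cite{cookmckenzie}. Add a loop at $x$ and a loop at $y$. Make a post for each vertex and each edge. For each edge $f=uv$, including the loops, make two applicants of weight one with lists $f\succ u$ and $f\succ v$.

The vector $\Phi^2(0)$ gives price one to the edge posts and zero to all other posts. Both listed posts of each applicant are admissible. Apart from isolated vertices, $H$ is thus a subdivision of the forest with its two loops. Every component has a vertex of price zero. A component has more edges than vertices exactly when it contains both loops. So a popular matching exists if and only if $x$ and $y$ are not connected. Since L is closed under complement, the theorem follows.
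\end{proof}

\section{Hardness of Further Extensions}\label{sec:hard}
The NC bound in Theorem~\ref{thm:main} assumes few scales, transitive indifference, and that applicants may stay unmatched. We show that none of these assumptions can be dropped, unless $\mathrm{CC}\subseteq\mathrm{NC}$ in the first case and $\mathrm{P}=\mathrm{NC}$ in the other two. All instances below are graph instances with unit capacities, and all reductions use logarithmic space. List lengths do not count last resorts.

\subsection{Large Weights}
The class CC consists of the problems reducible to evaluating a comparator circuit. It is conjectured not to be contained in NC \cite{cfl}. The following problem is CC-complete \cite{cfl}. The vertices $v_1,\ldots,v_k$ on one side of an ordered bipartite graph take, in turn, their first free neighbor, if they have one. The question is whether a given vertex $o$ on the other side is taken. Zheng and Garg \cite{zhenggarg} used this greedy matching in a similar way for housing markets.

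\begin{theorem}\label{thm:cc}
For every fixed $\varepsilon>0$, deciding whether a popular matching exists is CC-hard for strict lists and $d\le N^{\varepsilon}$.
\end{theorem}
\begin{proof}
Make $v_i$ an applicant of weight $2^{k+2-i}$ that lists its neighbors in order. Add a post $u$ and three \emph{testers} of weight one, each with list $u\succ o$. Each $v_i$ outweighs the later $v_j$ and the testers together.

Call a matching \emph{greedy} if it agrees with the greedy process on all $v_i$. A greedy matching beats every non-greedy one, because the first $v_i$ on which they differ prefers the greedy one. So the popular matchings are the greedy matchings that no other greedy matching beats. Only the testers vote in these comparisons.

If $o$ is taken by some $v_i$, then giving $u$ to one tester is popular. Suppose that $o$ is not taken. A greedy matching that leaves $u$ or $o$ unused is beaten by giving that post to an unmatched tester. If both are used, move the holder of $o$ to $u$ and the unmatched tester to $o$. This wins by two votes to one. So no popular matching exists.

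Finally, adding polynomially many applicants of weight one with private posts ensures $d\le N^\varepsilon$.
\end{proof}

\subsection{Partially Ordered Preferences}
The next two reductions start from the layered monotone circuit value problem, which is P-complete \cite{ghr}. We use the following form. Layer $0$ consists of the constant gates $\mathbf{0}$ and $\mathbf{1}$. Every other gate is an AND or an OR of two gates in the preceding layer. The output $o$ lies in a layer $\Lambda\ge2$. The inputs of an AND gate are distinct, since otherwise it can be replaced by an OR gate. We write $\val(g)\in\{0,1\}$ for the value of $g$.

Let $[x\succ y\mid z]$ denote the order on three posts in which $x$ is preferred to $y$, and $z$ is incomparable to both.

\begin{theorem}\label{thm:poset}
For partial orders and unit weights, deciding whether a popular matching exists is P-complete. This holds even if each applicant has a strict list of length at most two or an order of the form $[x\succ y\mid z]$.
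\end{theorem}
\begin{proof}
The problem is in P by \cite{assignment}. Given a circuit, we create a post $g$ for each gate $g$, and a second post $g'$ for each OR gate. These are the gate's \emph{own posts}. Its \emph{own applicants} are as follows.
\begin{itemize}
\item Gate $\mathbf{0}$ has none. Gate $\mathbf{1}$ has one, who lists only $\mathbf{1}$.
\item A gate $g=x\wedge y$ has one, with order $[x\succ y\mid g]$.
\item A gate $g=x\vee y$ has two, with orders $[g\succ x\mid g']$ and $[g\succ y\mid g']$.
\end{itemize}
We add a post $u$ and three testers with list $u\succ o$. Lemma~\ref{lem:poset} below shows that the reduction is correct.
\end{proof}

In the rest of this section, $M(a)$ denotes the post held by $a$.

\begin{lemma}\label{lem:set}
With unit weights and partial orders, $M$ is popular if and only if there is a set $S$ of matched posts such that for every applicant $a$:
\begin{enumerate}[(i)]
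\item each post that $a$ prefers to $M(a)$ is in $S$;
\item if $M(a)\in S$, then $a$ prefers no post to $M(a)$, and each neighbor $p$ of $a$ with $p\sim_aM(a)$ is in $S$.
\end{enumerate}
\end{lemma}
\begin{proof}
We apply Lemma~\ref{lem:dual}. Given $S$, price the edges at $S$ at one and all other edges at zero. This certifies $M$.

Given a certificate, let $S$ be the set of posts touched by an edge of price at least one. By the filling condition, each post of $S$ is matched by such an edge, and no price exceeds one. Now (i) and (ii) follow from admissibility.
\end{proof}

\begin{lemma}\label{lem:poset}
The constructed instance has a popular matching if and only if $\val(o)=1$.
\end{lemma}
\begin{proof}
Suppose that $\val(o)=1$. Match the applicants of each gate to its own posts. At a true OR gate, give $g'$ to an applicant whose listed input is true. Give $u$ to one tester and last resorts to the other two. Let $S$ consist of $u$ and the posts of all true gates.

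All posts of $S$ are matched. Only the two testers at last resorts prefer other posts to their own, and these posts are $u,o\in S$. So (i) of Lemma~\ref{lem:set} holds. For an applicant of a true gate, each post incomparable to the one it holds belongs to that gate or to a true input. So (ii) holds, and the matching is popular.

Conversely, let $M$ be popular, with $S$ as in Lemma~\ref{lem:set}. Some tester holds its last resort, so $o\in S$.

We claim that each gate post in $S$ is held by an applicant of the same gate. Otherwise take a counterexample in the highest possible layer. By (ii), its holder prefers no post to it. Testers prefer $u$ to $o$, and applicants of an OR gate $g$ prefer $g$ to their input. So the holder is the applicant of an AND gate $k$ in the next layer. By (ii), the post $k$ is in $S$, and hence is matched. Its only own applicant is matched elsewhere. Thus $k$ is a counterexample in a higher layer, a contradiction.

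We now show by induction on layers that $g\in S$ implies $\val(g)=1$. By the claim, $\mathbf{0}\notin S$. If an AND post $g$ is in $S$, its own applicant holds it, and (ii) puts both inputs in $S$. If an OR post $g$ is in $S$, one of its own applicants holds it, so $g'\in S$. The other own applicant holds $g'$, and (ii) puts that applicant's input in $S$. This completes the induction, and so $\val(o)=1$.
\end{proof}

Indifference fails to be transitive exactly when the order contains $[x\succ y\mid z]$ as an induced suborder. Strict lists of length at most two are induced suborders of this order. Theorems~\ref{thm:main} and~\ref{thm:poset} therefore give a dichotomy.

\begin{corollary}
Let $\mathcal{C}$ be a class of finite partial orders closed under isomorphism and induced suborders. Consider unit-weight instances whose preferences belong to $\mathcal{C}$. Deciding whether a popular matching exists is in NC if all members of $\mathcal{C}$ are lists with ties, and is P-hard otherwise.
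\end{corollary}

\subsection{Popular Assignments}
Now suppose that the weights are one, there are no last resorts, and $G$ has a perfect matching. A \emph{popular assignment} is a perfect matching that loses no vote against another perfect matching. By linear programming duality \cite[Section~3]{assignment}, a perfect matching $M$ is a popular assignment if and only if some $\pi:\Po\to\mathbb{R}$ satisfies
\begin{equation}\label{eq:pot}
\pi(p)\ge\pi(M(a))+\vote_a(p,M(a))
\end{equation}
for all edges $(a,p)$.

\begin{theorem}\label{thm:assignment}
Deciding whether a popular assignment exists is P-complete, even for strict lists of length at most three.
\end{theorem}
\begin{proof}
The problem is in P by \cite{assignment}. Given a circuit, we use the same gate posts as before, with new applicants.
\begin{itemize}
\item Gate $\mathbf{1}$ has none. Gate $\mathbf{0}$ has one, with list $\mathbf{1}\succ\mathbf{0}$.
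\item A gate $g=x\wedge y$ has one, with list $x\succ y\succ g$.
\item A gate $g=x\vee y$ has two, with lists $x\succ g\succ g'$ and $y\succ g\succ g'$.
\end{itemize}
Add posts $q_1,\ldots,q_4$ and $u_1,\ldots,u_{\Lambda-1}$, and write $u_\Lambda$ for the post $o$. Add the following applicants:
\[
\begin{aligned}
\alpha_1,\alpha_2&:\ q_1\succ q_2\succ q_3,\\
\beta&:\ q_1\succ q_2\succ u_1,\\
\gamma&:\ q_4\succ q_3,\\
\delta_1&:\ \mathbf{1}\succ q_4\succ u_1,\\
\delta_j&:\ u_{j-1}\succ u_j\qquad(2\le j\le\Lambda).
\end{aligned}
\]
The graph has the following perfect matching $M_0$. The gate applicants take their own posts, and at an OR gate the post $g$ goes to an applicant whose input has value $\val(g)$. The applicants $\beta,\alpha_1,\alpha_2,\gamma$ take $q_1,q_2,q_3,q_4$, in this order. Each $\delta_j$ takes its first choice. Lemmas~\ref{lem:yes} and~\ref{lem:no} show that the reduction is correct.
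\end{proof}

\begin{lemma}\label{lem:yes}
If $\val(o)=1$, then $M_0$ is a popular assignment.
\end{lemma}
\begin{proof}
Put $\pi(g)=\val(g)-\lay(g)$ and $\pi(g')=\pi(g)-1$. Put $\pi(u_j)=1-j$. This is consistent at $u_\Lambda=o$, because $\val(o)=1$. Give $q_1,q_2,q_3,q_4$ the prices $1,0,-1,0$. We check \eqref{eq:pot}.

The applicant of gate $\mathbf{0}$ sees $\pi(\mathbf{1})=\pi(\mathbf{0})+1$. For an AND or OR gate $g$, each input listed by the holder of $g$ has value at least $\val(g)$, and so has price at least $\pi(g)+1$. Every input of $g$ has price at least $\pi(g)$, which suffices for the holder of $g'$. The conditions between $g$ and $g'$ hold with equality.

The lists of $\alpha_1$ and $\alpha_2$ have prices $1,0,-1$, which allows them to hold their second and third choices. Each of $\beta$, $\gamma$ and the $\delta_j$ holds its first choice, and its other posts are cheaper by exactly one.
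\end{proof}

\begin{lemma}\label{lem:no}
If a popular assignment exists, then $\val(o)=1$.
\end{lemma}
\begin{proof}
Let $M$ and $\pi$ satisfy \eqref{eq:pot}. Shift the prices so that $\pi(\mathbf{1})=1$.

Suppose first that $\delta_1$ does not hold $\mathbf{1}$. Then the five applicants $\alpha_1,\alpha_2,\beta,\gamma,\delta_1$ occupy the five posts $q_1,\ldots,q_4,u_1$. One of $\gamma,\delta_1$ holds $q_4$. Call its last choice $z$. The other holds its own last choice $z'$, where $\{z,z'\}=\{q_3,u_1\}$. By \eqref{eq:pot},
\[
\pi(z)\ge\pi(q_4)-1\ge\pi(z').
\]
The applicants $\alpha_1,\alpha_2,\beta$ hold $q_1,q_2,z$ in some order. The holders of $q_2$ and $z$ give $\pi(q_1)\ge\pi(q_2)+1\ge\pi(z)+2$. But the holder of $q_1$ lists $z$ or $z'$, so $\pi(q_1)\le\pi(z)+1$. This is a contradiction.

So $\delta_1$ holds $\mathbf{1}$. By induction on layers, the applicants of each gate occupy its own posts, because their other posts are already taken. In particular $o$ is taken. Hence $\delta_j$ holds $u_{j-1}$ for $j=\Lambda,\ldots,2$. Applying \eqref{eq:pot} to $\delta_1,\ldots,\delta_\Lambda$ gives $\pi(o)\ge1-\Lambda$.

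On the other hand, $\pi(g)\le\val(g)-\lay(g)$ for every gate $g$. This holds in layer $0$, since $\pi(\mathbf{0})\le\pi(\mathbf{1})-1$. The holder of an AND post $g$ prefers both inputs to $g$, and the holder of an OR post $g$ prefers one input to $g$. Each such input $x$ gives $\pi(g)\le\pi(x)-1$, and the bound follows by induction. For $g=o$ we obtain $1-\Lambda\le\val(o)-\Lambda$.
\end{proof}

\section{Summary and Open Problems}\label{sec:open}
For lists with ties, one price vector certifies all weighted popular matchings, and $2d$ parallel rounds of matching computations find it. Together with \cite{cggrt}, this puts the problem in NC for quasi-polynomially bounded weights, also under capacities or a matroid represented over $\mathbb{Q}$. The case of strict lists, unit weights and unit capacities is L-complete. Exponentially large weights make the problem CC-hard, and partial orders or compulsory perfect matchings make it P-complete.

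Several questions remain. We do not know whether the problem with arbitrary binary weights lies in CC or is P-complete. Our bounds also leave open the range where $d$ is superpolylogarithmic but $N^{o(1)}$. Finally, Algorithm~\ref{alg:main} makes $O(m^2)$ queries per round. It would be useful to have an NC algorithm whose total work is close to that of the sequential algorithms.

\end{document}
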